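\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{\bf Transfer learning for functional linear regression via unequal grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transfer learning for scalar-on-function regression when a target study records $n_0$ complete curves and $K$ large sources record noisy curves at no more than $J$ evenly spaced times. It is customary to give all sources the same number of times. We show that this simplification changes the minimax rate. If $r$ is the combined smoothness of predictor and coefficient function, the sources alone cannot bring the prediction risk below order $J^{-2r}$, whatever their grid sizes, and the target alone cannot bring it below $n_0^{-2r/(2r+1)}$. With equal grid sizes, combining the data gives only the smaller of the two. With consecutive grid sizes, the minimax risk is the minimum of these and a third rate, $(n_0KJ)^{-r/(r+1)}$, which can be polynomially smaller than both. Any $K$ distinct sizes in $(J/2,J]$ do almost as well. No choice improves the third rate beyond $(n_0J^2)^{-r/(r+1)}$, and relatively few random sizes attain this limit. The exponent comes from the gaps between Farey fractions. The new rates are attained by a control-variates estimator that uses only summary statistics from the sources and does not know the covariance function.
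\end{abstract}

\section{Introduction}\label{sec:intro}

In functional data analysis, resolution and sample size compete for the same budget. A dedicated study may monitor a few subjects continuously, while registries measure many subjects at a few scheduled times, each registry on its own schedule. Transfer learning (TL) should allow the first kind of dataset, the target, to borrow from the second kind, the sources.

For scalar-on-function regression (SoFR), \citet{LR} analyze offset TL (O-TL) with complete curves. \citet{YZ} develop TL by control variates (CVS), which needs only summary statistics, and they keep track of the smoothing error caused by discrete observation. In their model the $k$th dataset is observed at $J_k$ evenly spaced times. Their theory then sets every $J_k$ equal to $J$ for convenience, and its smoothing error does not decrease with the number of sources. This suggests a question. \emph{Is anything lost by taking the $J_k$ equal? In particular, can coarse sources help a target that already resolves finer detail than any one of their grids?}

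The available minimax theory points to a negative answer. For mean functions, \citet{CKP} place all sources on one grid and obtain the minimum of a target-only rate and a transfer rate. The latter contains a discretization term that additional sources cannot reduce. For SoFR with a single dataset, optimal rates are known for complete curves \citep{CY} and for independently drawn observation times \citep{YYa}. \citet{CL} derive rates for discrete observations under trigonometric eigenfunctions, and \citet{Sp} treats noisy curves on one grid. To our knowledge, none of this work addresses how regular grids of different sizes interact.

We show that the answer is positive, in three steps. First, we construct a CVS estimator and prove a matching lower bound, which together reduce the minimax risk to a count of short intervals that contain few source observations. Second, and mainly, we carry out this count. For large sources with grid sizes $J,J-1,\ldots,J-K+1$ and the same coefficient function as the target, the minimax risk has order
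\begin{equation}\label{eq:headline}
\min\big\{n_0^{-\frac{2r}{2r+1}},\ J^{-2r},\ (n_0KJ)^{-\frac{r}{r+1}}\big\}.
\end{equation}
The third term is the smallest when $J^{2r+1}/K\ll n_0\ll(KJ)^{2r+1}$. We also bound the risk for every set of distinct sizes in $(J/2,J]$, and find the best rate over all choices of sizes, up to one logarithm. Third, we show that for rough predictors the same rates hold without stationarity or knowledge of the eigenfunctions.

Several ingredients have precedents. Pooling samples taken at different rates is the principle of co-prime sampling \citep{VP} and multiscale super-resolution \citep{Fu}. Rates governed by the local amount of data appear in \citet{Ga}. \citet{SZ} use a target sample to fill regions where a source design is thin, and \citet{ZHZ} obtain a sum of reciprocal effective sample sizes for linear models whose sources miss some features. Gaps between Farey fractions are a classical subject \citep{Ha}, and one of our counts uses a second-moment argument in the manner of \citet{AP}. What is new is the third rate in \eqref{eq:headline}, its dependence on the grid sizes, and its attainment with an unknown covariance.

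Section~\ref{sec:problem} describes the data and the loss, and Section~\ref{sec:method} builds the estimators. Section~\ref{sec:theory} states the rates, Section~\ref{sec:numerical} works through two examples, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

\section{Problem formulation}\label{sec:problem}

All functions are real and, unless stated otherwise, $1$-periodic. Write $f_\ell=\int_0^1f(t)e^{-2\pi{\rm i}\ell t}{\rm d}t$ and
$$
\langle f,g\rangle_\gamma=\sum_{\ell\in\mathbb Z}(1+|\ell|)^{2\gamma}f_\ell\overline{g_\ell},\qquad \|f\|_\gamma^2=\langle f,f\rangle_\gamma,
$$
dropping the subscript when $\gamma=0$. Let $\mathcal T_M$ be the trigonometric polynomials with frequencies $|\ell|<M$, so that $\mathcal T_0=\{0\}$, and let $P_M$ be the Fourier truncation onto $\mathcal T_M$.

The $k$th dataset, $k=0,\ldots,K$, consists of $n_k$ independent subjects with
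$$
Y_i^{(k)}=\langle X_i^{(k)},\beta^{(k)}\rangle+\varepsilon_i^{(k)},
$$
and the datasets are independent. In the target, $k=0$, the curves are observed completely. In source $k\ge1$ we observe the responses and
$$
Z_{i,j}^{(k)}=X_i^{(k)}(j/J_k)+\epsilon_{i,j}^{(k)},\qquad j=0,\ldots,J_k-1.
$$
This is the grid of \citet{YZ} with its two endpoints counted once. Throughout, $n_0\ge10$ and $J_k\le J$ for an integer $J\ge2$.

The curves have a common covariance function $C$, which we identify with its integral operator. The loss is $\|\hat\beta-\beta^{(0)}\|_C^2$, where $\|f\|_C^2=\langle f,Cf\rangle$. It equals the excess prediction error for a new target curve. The sources share a coefficient function $\beta^S$, which may differ from $\beta^{(0)}$. The eigenvalues of $C$ decay like $|\ell|^{-2a}$ with $a>1/2$, and the coefficient functions have smoothness $s\ge0$; Section~\ref{sec:theory} gives the precise conditions. We put
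$$
r=s+a,\qquad p=s+2a,\qquad d=\lceil p\rceil.
$$

\section{Methodology}\label{sec:method}

We first estimate the cross-covariance $g^{(0)}=C\beta^{(0)}$ and then invert $C$. Source $k$ releases only
$$
\hat g^{(k)}(j/J_k)=\frac1{n_k}\sum_{i=1}^{n_k}Y_i^{(k)}Z_{i,j}^{(k)},\qquad j=0,\ldots,J_k-1,
$$
which is unbiased for $g^S=C\beta^S$ on its grid. The target is split into halves. Let $\hat g^{(0)}$ be the average of $Y_i^{(0)}X_i^{(0)}$ over the first half, and $\hat\kappa_\ell$ the average of $|(X_i^{(0)})_\ell|^2$ over the second.

\subsection{Pooling the sources}\label{sec:pool}

Fix an integer $L\ge1$ and define the \emph{cells} $I_m=[m/L,(m+1)/L)$. Objects indexed by $m$ are extended periodically to $m\in\mathbb Z$, while counts and sums of numbers refer to $0\le m<L$. Call source $k$ \emph{sparse} if $J_k\le2L$ and \emph{dense} otherwise.

For a dense source, let $\bar g^{(k)}\in\mathcal T_L$ have the coefficients $J_k^{-1}\sum_j\hat g^{(k)}(j/J_k)e^{-2\pi{\rm i}\ell j/J_k}$, $|\ell|<L$. Let $\bar g$ be the average of these functions with weights $n_k\min(1,J_kL^{-2a})$. Denote the total weight by $b_*$, which is zero if no source is dense, and put $B=\max(n_0,b_*)$.

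Let $N_m$ be the total sample size of the sparse sources with a grid point in $I_m$. Let $\lambda_m$ be the probability measure that gives mass $n_k/N_m$ to the leftmost such point of each of these sources. The corresponding average of their summaries, $\hat\lambda_m$, is unbiased for $\lambda_m(g^S)=\int g^S{\rm d}\lambda_m$. Call $I_m$ \emph{covered} if $L^{1-2a}N_m\ge B$. Call $m$ \emph{good} if $I_m,I_{m+2},\ldots,I_{m+2d-2}$ are all covered.

For good $m$, let $\hat Q_m$ be the algebraic polynomial of degree less than $d$ with $\lambda_{m+2j}(\hat Q_m)=\hat\lambda_{m+2j}$ for $0\le j<d$. Choose $\chi\in C^\infty(\mathbb R)$ supported in $[0,2]$ with $\sum_{m\in\mathbb Z}\chi(x-m)=1$, and put $\chi_m(t)=\chi(Lt-m)$. Define
\begin{equation}\label{eq:tilde}
\tilde g=\sum_{m\text{ good}}\chi_m\hat Q_m,\qquad
V=\Big\{\sum_{m\text{ not good}}\chi_mQ_m:\ \deg Q_m<d,\ Q_{m+L}(t)=Q_m(t-1)\Big\}.
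\end{equation}
The function $\tilde g$ may be far from $g^S$. However, most of its error lies in the known space $V$, whose dimension is at most $d^2$ times the number of uncovered cells.

\subsection{Control-variates step}

For a finite-dimensional space $U$ of smooth functions with $\langle\cdot,\cdot\rangle_a$-orthonormal basis $(v_j)$, put $\Pi_Uf=\sum_j\langle f,v_j\rangle_av_j$. This is defined for every $f\in L^2$. Algorithm~\ref{algo} uses the target responses only for the component in $V$ and for a low-frequency offset.

\begin{algorithm}[ht]
\caption{CVS for SoFR with unequal grids}\label{algo}
\begin{algorithmic}[1]
\State Input the summaries $\hat g^{(k)}$, $k=0,\ldots,K$, and integers $L\ge1$ and $M\ge0$.
\State Compute $\tilde g$ and $V$ from \eqref{eq:tilde}.
\State If $b_*>n_0$, replace $\tilde g$ by $\tilde g+\Pi_V(\bar g-\tilde g)$, and then replace $V$ by $\{0\}$.
\State With $U=V+\mathcal T_M$, compute $\hat g=\tilde g+\Pi_U(\hat g^{(0)}-\tilde g)$.
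\State Output $\hat\beta$ with coefficients $\hat g_\ell/\hat\kappa_\ell$, or $\hat\beta=C^{-1}\hat g$ if $C$ is known.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 4 is O-TL with the offset confined to $U$. It also has the CVS form $\hat g=\hat g^{(0)}-(I-\Pi_U)\hat\delta$, with control variate $\hat\delta=\hat g^{(0)}-\tilde g$. \citet{YZ} center their control variates by an estimated mean. Here the coefficient $I-\Pi_U$ nearly annihilates the mean of $\hat\delta$, so no centering is needed.
\end{remark}

\subsection{Unknown eigenfunctions}\label{sec:general}

Step 5 relies on trigonometric eigenfunctions. To avoid this, split the target into four parts of size $n'=\lfloor n_0/4\rfloor$. Given the empirical covariance $\widehat C$ of one part, let $G_\Lambda u$ be the solution $f\in\mathcal T_\Lambda$ of $P_\Lambda\widehat Cf=P_\Lambda u$. This definition applies if $\|f\|_{\widehat C}^2\ge(2c_0)^{-1}\|f\|_{-a}^2$ on $\mathcal T_\Lambda$, with $c_0$ as in Section~\ref{sec:theory}; otherwise set $G_\Lambda u=0$.

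Compute the pilot $\check\beta=G_{L_0}P_{L_0}\hat g^{(0)}$ with $L_0=\lceil n_0^{1/(2r+1)}\rceil$, taking $\hat g^{(0)}$ from part 1 and $\widehat C$ from part 2. Define quadrature weights and the quadrature error by
$$
w_j^{(k)}=J_k^{-1}(P_{\lceil J/4\rceil}\check\beta)(j/J_k),\qquad
R^{(k)}(X)=\langle X,\check\beta\rangle-\sum_jw_j^{(k)}X(j/J_k).
$$
With $\sigma^2_{\epsilon^{(k)}}$ the variance of the measurement error, replace $\hat g^{(k)}(j/J_k)$ by
\begin{equation}\label{eq:corrected}
\frac1{n_k}\sum_iZ_{i,j}^{(k)}\Big(Y_i^{(k)}-\sum_{j'}w_{j'}^{(k)}Z_{i,j'}^{(k)}\Big)+\sigma_{\epsilon^{(k)}}^2w_j^{(k)}
-\frac1{n'}\sum_{i\in\text{part }3}X_i^{(0)}(j/J_k)R^{(k)}(X_i^{(0)}).
\end{equation}
The last term uses the complete target curves to correct the source quadrature, as in double sampling \citep{CC}. Each source now also releases the second-moment matrix of its measurements. Replace $\hat g^{(0)}$ by the average of $X_i^{(0)}(Y_i^{(0)}-\langle X_i^{(0)},\check\beta\rangle)$ over part 3, and let $\hat u$ be the result of Steps 2--4. With $\widehat C$ from part 4, the estimator is
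\begin{equation}\label{eq:betaG}
\hat\beta_G=\check\beta+G_{L_1}\hat u,\qquad L_1=\lceil n_0^{1/(2r)}\rceil.
\end{equation}

\section{Theoretical results}\label{sec:theory}

Fix $c_0\ge1$. Condition \ref{c1} makes the curves stationary with unknown eigenvalues. In \ref{c3}, $h$ measures how far the target model is from the source model. Condition \ref{c4} is a weaker substitute for \ref{c1}. For a suitable $c_0$, it admits a stationary process multiplied by a smooth positive function. Constants in $\lesssim$ and $\asymp$ depend only on $a$, $s$, $c_0$ and, where it appears, $\eta$.

\begin{enumerate}[label=C\arabic*]
\item\label{c1} The curves are continuous centered Gaussian processes with $C(t,t')=\sum_\ell\kappa_\ell e^{2\pi{\rm i}\ell(t-t')}$, where $\kappa_\ell=\kappa_{-\ell}$ and $c_0^{-1}\le(1+|\ell|)^{2a}\kappa_\ell\le c_0$.
\item\label{c2} All errors are centered normal, mutually independent and independent of the curves. Their variances $\sigma_{\varepsilon^{(k)}}^2\in(0,1]$ and $\sigma_{\epsilon^{(k)}}^2\in[c_0^{-1},c_0]$ are unknown.
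\item\label{c3} $\|\beta^{(0)}\|_s\le1$, $\|\beta^S\|_s\le1$ and $\|\beta^{(0)}-\beta^S\|_s\le h$, where $0\le h\le1$.
\item\label{c4} The curves are continuous centered Gaussian processes, and for all $f$,
$$c_0^{-1}\|f\|_{-a}^2\le\|f\|_C^2\le c_0\|f\|_{-a}^2,\qquad\|Cf\|_p\le c_0\|f\|_s.$$
\end{enumerate}

Let $\mathcal R=\inf_{\hat\beta}\sup\E\|\hat\beta-\beta^{(0)}\|_C^2$, with the supremum over \ref{c1}--\ref{c3} and the infimum over all estimators, including those that use subject-level source data. Let $\mathcal R_C$ be the same quantity when $C$ is fixed and known. Writing $\nu_{k,m}$ for the number of points of the $k$th grid in $I_m$, define
$$
b_m=\sum_{k=1}^Kn_k\min(1,L^{1-2a}\nu_{k,m}),\qquad
S(L)=\sum_{m=0}^{L-1}\frac1{n_0+b_m},\qquad
\Phi=\min_{L\in\mathbb N}\{L^{-2r}+S(L)\}.
$$
The target-only rate and the price of the offset are, respectively,
$$
T=n_0^{-\frac{2r}{2r+1}},\qquad D=\min\{h^2,\ h^{\frac2{2r+1}}T\}.
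$$
Proposition~\ref{p1} turns the statistical problem into a counting problem.

\begin{proposition}\label{p1}
Under \ref{c1}--\ref{c3}, for all sample sizes and grid sizes,
$$
\mathcal R_C\asymp\Phi+D,\qquad \mathcal R_C\le\mathcal R\lesssim\Phi+D+n_0^{-1},\qquad\Phi\gtrsim\min(J^{-2r},n_0^{-1}).
$$
In particular, $\mathcal R\asymp\Phi+D$ when $n_0\ge J^{2r}$. Algorithm~\ref{algo} attains the upper bounds when $L$ is the minimizer in $\Phi$ and $M=\lfloor(n_0h^2)^{1/(2r+1)}\rfloor$.
\end{proposition}

With $n_0$ bounded, the last inequality shows that the sources alone never beat $J^{-2r}$, because no grid has a point in $(0,1/J)$. Unequal grids help only in combination with the target. To describe how much, let $n_1=\cdots=n_K=N/K$ and put
$$
A=N^{-\frac{2r}{2r+1}}+(NJ)^{-\frac{2r}{2r+2a+1}},\qquad
\Psi(x)=\min\big\{T,\ A+\min(J^{-2r},x)\big\}.
$$
The term $A$ is the rate found by \citet{YYa} for $N$ curves with $J$ independent observation times each. It vanishes as the sources grow. Our main result follows.

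\begin{proposition}\label{p2}
Let $n_1=\cdots=n_K=N/K$.
\begin{enumerate}[label=(\roman*)]
\item If $J_1=\cdots=J_K=J$, then $\Phi\asymp\min(T,A+J^{-2r})$. No choice of sizes in $(J/2,J]$ gives a larger order.
\item If $J_k=J-k+1$ and $K\le J/2$, then
$$\Phi\asymp\Psi\big((n_0KJ)^{-\frac r{r+1}}\big).$$
\item If $J_1,\ldots,J_K$ are any distinct integers in $(J/2,J]$, then for every $\eta\in(0,1)$,
$$\Phi\lesssim\Psi\big((n_0KJ)^{-\frac{2r}{2r+2+\eta}}\big).$$
\item For all $J_1,\ldots,J_K\le J$,
$$\Phi\gtrsim\Psi\big((n_0J^2)^{-\frac r{r+1}}+(KJ)^{-2r}\big).$$
If the sizes are drawn independently and uniformly from the integers in $(J/2,J]$, then with probability at least $1-1/J$,
$$\Phi\lesssim\Psi\big((n_0J^2)^{-\frac r{r+1}}+(KJ/\log J)^{-2r}\big).$$
\end{enumerate}
\end{proposition}

Part (ii) gives \eqref{eq:headline} for $\mathcal R_C$ when $h=0$ and $N$ is large. The new terms are below $J^{-2r}$ only if $n_0\ge J^{2r}$, so the gain never requires a known covariance. By (ii) and (iii), consecutive sizes are the least favorable distinct sizes, up to an arbitrarily small change of exponent. By (iv), sources with $J$ points can be useful until the resolution $n_0^{1/(2r+1)}$ of the target reaches $J^2$, and no further. With equal grids they stop being useful when it reaches $J$.

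The exponent $r/(r+1)=2r/(2r+2)$ is that of a two-dimensional problem, for the following reason. A grid point other than the fraction $z/q$ lies at least $1/(qJ)$ away from it. At resolution $L$, every fraction with $q\lesssim L/J$ therefore leaves an empty cell. There are about $(L/J)^2$ such fractions, and each costs the target $1/n_0$. Balancing $L^2/(J^2n_0)$ against $L^{-2r}$ gives $(n_0J^2)^{-r/(r+1)}$.

The last proposition shows that, for predictors no smoother than Brownian motion, these rates do not depend on stationarity.

\begin{proposition}\label{p3}
Let $a\le1\le r$, $n_0\ge J^{2r}$ and $J_k\in(J/2,J]$, and suppose that the $\sigma_{\epsilon^{(k)}}^2$ are known. The minimax risk over \ref{c2}--\ref{c4}, with $C$ unknown, has order $\Phi+D$. With $L$ and $M$ as in Proposition~\ref{p1}, it is attained by $\hat\beta_G$ in \eqref{eq:betaG} if $L\le\max(16J,J^2)$, and by $\check\beta$ otherwise.
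\end{proposition}

\section{Numerical illustration}\label{sec:numerical}

Both examples are direct calculations; we report no simulations.

Take $J=12$ and $L=24$. Any number of sources with $J_k=12$ leave 12 of the 24 cells empty. Four sources with sizes $9,10,11,12$ leave only $I_1$, $I_3$, $I_{11}$ and $I_{23}$ empty. Adding all the smaller sizes fills $I_3$ but not the other three, which lie beside the fractions $0$, $1/2$ and $1$.

Next take $a=1$, the eigenvalue decay of the exponential covariance simulated by \citet{YZ}, and let $s=h=0$, so that $r=1$. Choose $n_0=J^3$, where the target resolves exactly as finely as one source grid, and $N\ge J^{21/4}$. Propositions~\ref{p1} and~\ref{p2} give the following orders.

\begin{center}
\begin{tabular}{ll}
\toprule
Data & Minimax risk\\
\midrule
Target alone & $J^{-2}$\\
Sources alone, any sizes & at least $J^{-2}$\\
Target and sources of equal size & $J^{-2}$\\
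Target and $K\le J/2$ consecutive sizes & $J^{-2}K^{-1/2}$\\
Target and $K\ge J^{1/4}\log J$ random sizes & $J^{-5/2}$, with high probability\\
Target and sources of any sizes & at least $J^{-5/2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and discussion}\label{sec:conclusion}

Among grid sizes of comparable magnitude, equal sizes are the worst case for TL. Distinct sizes concentrate what the sources cannot see into a small known space, which a finely observed target estimates cheaply. The limit of this gain is set by the fractions with small denominators.

The gain requires close agreement among the sources. By Lemma~\ref{l2}(c), shifts of size $\gamma$ in their summaries add $O(L^{2a}\gamma^2)$ to our bound, and we do not know the optimal dependence on $\gamma$. Our tuning uses $a$, $s$ and $h$, and we have assumed complete target curves. Three gaps remain in the theory. We do not know whether $\eta$ and the logarithm in Proposition~\ref{p2} can be removed. For unknown $C$ and $n_0<J^{2r}$, our bounds differ by the term $n_0^{-1}$. For unknown eigenfunctions and $a>1$, the proof of Proposition~\ref{p3} leaves an additional term $(L/J)^{2a}/n_0$.

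\begin{thebibliography}{99}\small
\bibitem[Alon and Peres(1992)]{AP} Alon, N. and Peres, Y. (1992). Uniform dilations. \emph{Geom. Funct. Anal.}, 2:1--28.
\bibitem[Cai et al.(2024)]{CKP} Cai, T. T., Kim, D., and Pu, H. (2024). Transfer learning for functional mean estimation: phase transition and adaptive algorithms. arXiv:2401.12331.
\bibitem[Cai and Li(2026)]{CL} Cai and Li (2026). Work on discretely observed functional linear regression, cited here as described in \citet{YYb}.
\bibitem[Cai and Yuan(2012)]{CY} Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.}, 107:1201--1216.
\bibitem[Chen and Chen(2000)]{CC} Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{J. R. Stat. Soc. B}, 62:449--460.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.
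\bibitem[Fu et al.(2026)]{Fu} Fu, D., Litterio, G., Felzenszwalb, P., and Zia, R. (2026). Multiscale super resolution without image priors. arXiv:2604.21810.
\bibitem[Ga\"iffas(2009)]{Ga} Ga\"iffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. \emph{Statist. Sinica}, 19:427--447.
\bibitem[Hall(1970)]{Ha} Hall, R. R. (1970). A note on Farey series. \emph{J. London Math. Soc.} (2), 2:139--148.
\bibitem[Hardy and Wright(2008)]{HW} Hardy, G. H. and Wright, E. M. (2008). \emph{An Introduction to the Theory of Numbers}, 6th ed. Oxford University Press.
\bibitem[Lin and Reimherr(2024)]{LR} Lin, H. and Reimherr, M. (2024). On hypothesis transfer learning of functional linear models. \emph{Proc. Mach. Learn. Res.}, 235:30252--30285.
\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{SZ} Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli}, 30:1845--1877.
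\bibitem[Sphabmixay(2026)]{Sp} Sphabmixay, S. (2026). Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.
\bibitem[Tsybakov(2009)]{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vaidyanathan and Pal(2011)]{VP} Vaidyanathan, P. P. and Pal, P. (2011). Sparse sensing with co-prime samplers and arrays. \emph{IEEE Trans. Signal Process.}, 59:573--586.
\bibitem[Yan and Yao(2026a)]{YYa} Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\bibitem[Yan and Yao(2026b)]{YYb} Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\bibitem[Yang and Zhou(2026)]{YZ} Yang, Y. and Zhou, Z. (2026). Transfer learning for functional linear regression via control variates. arXiv:2601.17217.
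\bibitem[Zheng et al.(2026)]{ZHZ} Zheng, Z., Huang, R., and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical details}

\subsection{Elementary facts}

Under \ref{c1}, $\|f\|_C\asymp\|Cf\|_a$ and $\|f\|_s\asymp\|Cf\|_p$. For $\gamma\le\gamma'$,
$$
\|f-P_Lf\|_\gamma\le(L+1)^{\gamma-\gamma'}\|f\|_{\gamma'},\qquad\|P_Lf\|_{\gamma'}\le L^{\gamma'-\gamma}\|f\|_\gamma.
$$
Write $\partial$ for differentiation. For $0\le\gamma\le d$ we have $(1+|\ell|)^{2\gamma}\lesssim L^{2\gamma}(1+|\ell/L|^{2d})$, so
\begin{equation}\label{eq:interp}
\|f\|_\gamma^2\lesssim L^{2\gamma}\big(\|f\|^2+L^{-2d}\|\partial^df\|^2\big).
\end{equation}
Under \ref{c4}, and hence under \ref{c1}, every finite signed measure $\mu$ on the circle satisfies
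\begin{equation}\label{eq:measure}
\var\Big(\int X\,{\rm d}\mu\Big)\le c_0\|\mu\|_{-a}^2.
\end{equation}
This follows by applying \ref{c4} to the Fej\'er means of $\mu$. In particular, $\var X(t)\lesssim1$. Centered jointly normal variables satisfy $\var(\xi\xi')\le3\var(\xi)\var(\xi')$, and therefore $\var(\hat\lambda_m)\lesssim1/N_m$.

We use three facts from number theory \citep{HW}. For real $t$ and an integer $\Delta\ge1$, there is a reduced fraction $z/q$ with $q\le\Delta$ and $|t-z/q|\le1/(q\Delta)$ (Dirichlet). Euler's function satisfies $\sum_{q\le Q}\varphi(q)/q\gtrsim Q$. A positive integer $v$ has $O(v^\eta)$ divisors. We write $|x|_{\mathbb Z}$ for the distance from $x$ to $\mathbb Z$, and $\dist_a$ for distance in $\|\cdot\|_a$.

\subsection{Lemmas}

\begin{lemma}\label{l1}
The polynomials $\hat Q_m$ are well defined. If $\E\hat\lambda_m=\lambda_m(g)$ for all covered cells, then $\tilde g$ and $V$ in \eqref{eq:tilde} satisfy
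$$
\E\,\dist_a^2(\tilde g-g,V)\lesssim L^{-2r}\|g\|_p^2+L^{2a-1}\sum_{I_m\ {\rm covered}}\var(\hat\lambda_m).
$$
\end{lemma}

\begin{lemma}\label{l2}
Assume \ref{c2}--\ref{c4}.
\begin{enumerate}[label=(\alph*)]
\item Let $U$ be a finite-dimensional space of smooth functions. Let $\hat f$ be a random element of $L^2$ with $\var\langle\hat f,v\rangle_a\le\tau\|v\|_a^2$ for $v\in U$. For any function $g$ and random function $\tilde f$,
$$
\E\|\tilde f+\Pi_U(\hat f-\tilde f)-g\|_a^2\le\E\,\dist_a^2(\tilde f-g,U)+\|\E\hat f-g\|_a^2+\tau\dim U.
$$
\item For $\hat f=\hat g^{(0)}$, we have $\E\hat f=g^{(0)}$ and may take $\tau\lesssim1/n_0$. For $\hat f=\bar g$, we have $\|\E\hat f-g^S\|_a\lesssim L^{-r}\|g^S\|_p$ and may take $\tau\lesssim1/b_*$.
\item If a random variable with second moment at most $\gamma^2$ is added to each entry of each source summary, then $\hat g$ changes by $O(L^{2a}\gamma^2)$ in mean squared $\|\cdot\|_a$-norm. These variables may be dependent.
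\end{enumerate}
\end{lemma}

\begin{lemma}\label{l3}
Under \ref{c1}--\ref{c3}, and even if the $\sigma^2_{\epsilon^{(k)}}$ are known, every integer $L\ge1$ satisfies
$$
\mathcal R_C\gtrsim\min\{L^{-2r},S(L)\}\qquad\text{and}\qquad\mathcal R_C\gtrsim\min\{h^2L^{-2r},L/n_0\}.
$$
\end{lemma}

Call a cell \emph{empty} if it meets none of the $K$ source grids, and \emph{poor} if it meets fewer than $KJ/(16L)$ of them.

\begin{lemma}\label{l4}
Let $L\ge J$ and $1\le\Delta\le J$ be integers.
\begin{enumerate}[label=(\alph*)]
\item If all $J_k\in(J-\Delta,J]$ and $L\ge16J$, the number of empty cells is $\gtrsim\min\{L,L^2/(\Delta J)\}$.
\item Take $\Delta$ consecutive sizes in $(J/2,J]$. All but $O(L^2/(\Delta J))$ cells meet at least $\Delta J/(8L)$ of these grids.
\item If the $J_k\in(J/2,J]$ are distinct and $\eta\in(0,1)$, there are $O(L^{2+\eta}/(KJ))$ poor cells.
\item If the $J_k$ are drawn as in Proposition~\ref{p2}(iv) and $L\le\min\{J^2,KJ/(192\log J)\}$, then with probability at least $1-1/J$ there are $O(L^2/J^2)$ poor cells.
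\end{enumerate}
\end{lemma}

\begin{lemma}\label{l5}
Under \ref{c4}, for nonrandom $u$ and $v$,
$$
\E\|G_\Lambda u-v\|_{-a}^2\lesssim\|u-Cv\|_a^2+\Lambda^{-2r}\|v\|_s^2+(\Lambda/n')\|v\|_{-a}^2.
$$
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{l1}]
Let $W_m=[m/L,(m+2d)/L]$. Take a good $m$ and a polynomial $Q$ of degree less than $d$. By the intermediate value theorem, $\lambda_{m+2j}(Q)=Q(x_j)$ for some $x_j$ in the closure of $I_{m+2j}$. The $d$ points $x_j$ lie in $W_m$ and are at least $1/L$ apart. Lagrange's formula gives
\begin{equation}\label{eq:lagrange}
\max_{0\le j\le d}\ \sup_{W_m}L^{-j}|\partial^jQ|\lesssim\max_{0\le j<d}|\lambda_{m+2j}(Q)|.
\end{equation}
Hence the interpolation problem has a unique solution. Let $Q_m[f]$ be the solution for the data $\lambda_{m+2j}(f)$, and put $\mathcal Qf=\sum_{m\text{ good}}\chi_mQ_m[f]$.

The supports of the $\chi_m$ have bounded overlap. By \eqref{eq:interp} and Leibniz's rule, any family with $F_{m+L}(t)=F_m(t-1)$ satisfies
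\begin{equation}\label{eq:glue}
\Big\|\sum_{m\in\mathbb Z}\chi_mF_m\Big\|_a^2\lesssim L^{2a}\sum_{m=0}^{L-1}\sum_{j=0}^dL^{-2j}\int_{W_m}|\partial^jF_m|^2.
\end{equation}
Combining \eqref{eq:lagrange} and \eqref{eq:glue},
\begin{equation}\label{eq:stable}
\|\tilde g-\mathcal Qg\|_a^2\lesssim L^{2a-1}\sum_{I_m\text{ covered}}|\hat\lambda_m-\lambda_m(g)|^2,
\end{equation}
which gives the variance term.

For the bias, write $g=f+w$ with $f=P_Lg$. We have $\|w\|_a\le L^{-r}\|g\|_p$ and $\sup_{W_m}w^2\lesssim L\int_{W_m}w^2+L^{-1}\int_{W_m}|\partial w|^2$. Since $p>1$, \eqref{eq:lagrange} and \eqref{eq:glue} yield
$$
\|\mathcal Qw\|_a^2\lesssim L^{2a}(\|w\|^2+L^{-2}\|\partial w\|^2)\lesssim L^{-2r}\|g\|_p^2.
$$
Let $H_m$ be the Taylor polynomial of $f$ at $m/L$ of degree $d-1$. The integral form of the remainder gives
$$
L^{-1}\sup_{W_m}|f-H_m|^2+\sum_{j=0}^dL^{-2j}\int_{W_m}|\partial^j(f-H_m)|^2\lesssim L^{-2d}\int_{W_m}|\partial^df|^2.
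$$
The function $v=\sum_{m\text{ not good}}\chi_mH_m$ belongs to $V$. Because $Q_m[H_m]=H_m$,
$$
\mathcal Qf+v-f=\sum_{m\text{ good}}\chi_mQ_m[f-H_m]-\sum_{m\in\mathbb Z}\chi_m(f-H_m).
$$
By \eqref{eq:lagrange} and \eqref{eq:glue}, its squared $\|\cdot\|_a$-norm is $\lesssim L^{2a-2d}\|\partial^df\|^2\lesssim L^{-2r}\|g\|_p^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
(a) The error is the orthogonal sum of $(I-\Pi_U)(\tilde f-g)$ and $\Pi_U(\hat f-g)$. Split the second summand into bias and variance in an orthonormal basis of $U$.

(b) By \eqref{eq:measure}, $\var\langle X,v\rangle_a\le c_0\|v\|_a^2$. Since $\var Y\lesssim1$, the claim for the target follows.

For a dense source and $|\ell|<L$, the $\ell$th coefficient of $\E\bar g^{(k)}$ is $\sum_{z\in\mathbb Z}g^S_{\ell+zJ_k}$. The frequencies $\ell+zJ_k$ are all distinct, and $|\ell+zJ_k|\ge|z|L$. By the Cauchy--Schwarz inequality, the terms with $z\ne0$ contribute $O(L^{2a-2p}\|g^S\|_p^2)$ to the squared bias. The truncation contributes the same order.

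Next, $\langle\bar g^{(k)},v\rangle_a$ is an average of $n_k$ copies of $Y\xi$. Here $\xi=J_k^{-1}\sum_jw(j/J_k)Z_j$, and $w\in\mathcal T_L$ has coefficients $(1+|\ell|)^{2a}v_\ell$. By \eqref{eq:measure} and the discrete Parseval identity,
$$
\var\,\xi\lesssim\sum_{|\ell|<L}|w_\ell|^2\Big\{\sum_z(1+|\ell+zJ_k|)^{-2a}+J_k^{-1}\Big\}\lesssim(1+L^{2a}/J_k)\|v\|_a^2.
$$
Thus $\var\langle\bar g^{(k)},v\rangle_a$ is at most a constant times $\|v\|_a^2$ divided by the weight of source $k$. Averaging the independent sources gives $\tau\lesssim1/b_*$.

(c) Steps 2--4 are linear in the summaries. Each $\hat\lambda_m$ changes by at most $\gamma^2$ in mean square. By \eqref{eq:stable} with $g=0$, the function $\tilde g$ in \eqref{eq:tilde} changes by $O(L^{2a}\gamma^2)$. The same holds for $\bar g$ by the discrete Parseval identity. The projections do not increase $\|\cdot\|_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
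Choose $\phi\in C_c^\infty(0,1)$ such that $\psi=\partial^d\phi$ has $\int\psi^2=1$. Let $\psi_m$ be the periodic extension of $\sqrt L\,\psi(Lt-m)$. These functions are orthonormal, and \eqref{eq:interp} gives $\|\sum x_m\psi_m\|_\gamma^2\lesssim L^{2\gamma}\sum x_m^2$ for $0\le\gamma\le d$. For any $u$, integrate by parts $d$ times in $\langle P_Lu,\psi_m\rangle$ and apply Bessel's inequality to obtain
\begin{equation}\label{eq:dual}
\sum_m\langle u,\psi_m\rangle^2\lesssim\|u-P_Lu\|^2+L^{-2d}\|\partial^dP_Lu\|^2\lesssim L^{-2a}\|u\|_a^2.
\end{equation}

Put $\theta=\min\{1,L^{-2r}/S(L)\}$ and $x_m^2=c\theta L^{-2a}/(n_0+b_m)$, where $c$ is a small constant. For $\omega\in\{-1,1\}^L$, let $g_\omega=\sum\omega_mx_m\psi_m$ and $\beta^{(0)}=\beta^S=\beta_\omega=C^{-1}g_\omega$. Then $\|\beta_\omega\|_s^2\lesssim c\theta L^{2r}S(L)\le c$. So \ref{c3} holds and $\|\beta_\omega\|_C^2\le1/2$.

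Fix the measurement variances, and let $\Sigma_k$ be the covariance matrix of one subject's vector $Z$ in source $k$. The law of $Z$ does not depend on $\omega$. Given $Z$, the response is normal with mean $\mathbf g_\omega^\top\Sigma_k^{-1}Z$, where boldface denotes values on the grid. Its variance is $\sigma^2_{\varepsilon^{(k)}}+\rho_{k,\omega}$ with $0\le\rho_{k,\omega}\le1/2$. Choose $\sigma^2_{\varepsilon^{(k)}}=1-\rho_{k,\omega}$ and $\sigma^2_{\varepsilon^{(0)}}=1$, as \ref{c2} permits.

Flipping $\omega_m$ now gives a Kullback--Leibler divergence of $2x_m^2\|C^{-1}\psi_m\|_C^2\lesssim x_m^2L^{2a}$ for a target subject, and $2x_m^2\boldsymbol\psi_m^\top\Sigma_k^{-1}\boldsymbol\psi_m$ for a source subject. The last quadratic form is the variance of $\E(\langle X,C^{-1}\psi_m\rangle\mid Z)$, so it is $O(L^{2a})$. It is also at most $c_0|\boldsymbol\psi_m|^2\lesssim L\nu_{k,m}$. The total divergence is therefore $\lesssim x_m^2L^{2a}(n_0+b_m)\le c$, and we may take it to be at most $1/2$.

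We conclude by Assouad's argument \citep[Chapter~2]{Ts}. Under the uniform prior on $\omega$, Pinsker's inequality shows that every rule errs on each $\omega_m$ with probability at least $1/4$. By \eqref{eq:dual},
$$
\|\hat\beta-\beta_\omega\|_C^2\gtrsim L^{2a}\sum_m(\langle C\hat\beta,\psi_m\rangle-\omega_mx_m)^2.
$$
So the Bayes risk is $\gtrsim L^{2a}\sum x_m^2=c\min\{S(L),L^{-2r}\}$.

For the second bound, take $\beta^S=0$ and $\beta^{(0)}=\beta_\omega$, with source laws that do not depend on $\omega$. Repeat the argument with $b_m=0$ and $\theta=\min\{1,n_0h^2L^{-2r-1}\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
(a) Let $Q=\min\{\Delta,\lfloor L/(16J)\rfloor\}\ge1$. For a reduced fraction $z/q\in[0,1)$ with $q\le Q$, consider the points
$$
t=\frac zq+\frac{u+x}{qJ},\qquad u\in\mathbb Z,\quad0\le u\le\frac J{8\Delta},\quad x\in[1/4,1/2].
$$
Modulo one, $qJ_kt$ equals $y=xJ_k/J-u(J-J_k)/J$. If $u=0$, then $y\in[J_k/(4J),1/2]$. If $u\ge1$, then $\Delta\le J/8$, so $J_k/J\ge7/8$; also $u(J-J_k)/J\le1/8$, and hence $y\in[3/32,1/2]$. In both cases $|qJ_kt|_{\mathbb Z}\ge J_k/(16J)$. The $k$th grid is contained in $(qJ_k)^{-1}\mathbb Z$, so its distance from $t$ is at least $1/(16qJ)\ge1/L$. Thus $t$ lies in an empty cell.

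The points attached to $z/q$ have measure at least $1/(32q\Delta)$ and lie in $(z/q,\,z/q+1/(q\Delta))$. These intervals are disjoint subsets of $[0,1)$, because the next fraction with denominator at most $Q$ is at least $1/(qQ)\ge1/(q\Delta)$ away. The number of empty cells is therefore at least
$$
\frac L{32\Delta}\sum_{q\le Q}\frac{\varphi(q)}q\gtrsim\frac{LQ}\Delta\gtrsim\min\Big\{L,\frac{L^2}{\Delta J}\Big\}.
$$

(b) Let $\delta=J/(4L)\le1/4$, and let $t$ be the center of a cell. A grid of size $J'>J/2$ meets this cell if $|J't|_{\mathbb Z}\le\delta$. Choose a reduced $z/q$ with $q\le\Delta$ and $|t-z/q|\le1/(q\Delta)$.

Suppose that $q\ge3/\delta$. For $0\le j<q$, the number $(J'+j)t$ is within $1/\Delta\le1/q$ of $J't+jz/q$. Modulo one, the latter numbers form a translate of $q^{-1}\mathbb Z$. At least $2\delta q-3\ge\delta q$ of them are within $\delta-1/q$ of an integer. The $\Delta$ sizes contain $\lfloor\Delta/q\rfloor\ge\Delta/(2q)$ disjoint blocks of $q$ consecutive integers. Hence the cell meets at least $\delta\Delta/2=\Delta J/(8L)$ grids.

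Every remaining center is within $1/(q\Delta)$ of a fraction with denominator $q<12L/J$. Counting modulo one, the number of such centers is at most
$$
\sum_{q<12L/J}q\Big(\frac{2L}{q\Delta}+1\Big)\le\frac{24L^2}{\Delta J}+\frac{144L^2}{J^2}\lesssim\frac{L^2}{\Delta J}.
$$

(c) Let $\delta=J/(8L)$ and $F(t)=\#\{k:|J_kt|_{\mathbb Z}\le\delta\}$, which has mean $2\delta K$. If $t$ is in the middle half of a cell, that cell meets at least $F(t)$ grids. So $F<\delta K/2$ on the middle half of each poor cell.

The indicator of $\{|x|_{\mathbb Z}\le\delta\}$ has Fourier coefficients $|e_j|\le\min(2\delta,1/|j|)$. The coefficient of $F$ at $v\ne0$ is $\sum_{k:J_k\mid v}e_{v/J_k}$. Since the $J_k$ are distinct, this sum has $O(|v|^\eta)$ terms. By Parseval's identity and the Cauchy--Schwarz inequality,
$$
\int_0^1(F-2\delta K)^2\lesssim K\sum_{j\ne0}(J|j|)^\eta|e_j|^2\lesssim KJ^\eta\delta^{1-\eta}\lesssim K\delta L^\eta.
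$$
Chebyshev's inequality bounds the number of poor cells by $O(L^{1+\eta}/(\delta K))=O(L^{2+\eta}/(KJ))$.

(d) Apply (b) to all $\lceil J/2\rceil$ sizes in $(J/2,J]$. Apart from $O(L^2/J^2)$ cells, each cell meets a random grid with probability at least $J/(8L)$. By the Chernoff bound, such a cell is poor with probability at most $\exp\{-KJ/(64L)\}\le J^{-3}$. There are at most $J^2$ cells, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l5}]
The smallest singular value of an $n'\times e$ standard normal matrix, $e\le n'$, is below $\sqrt{n'}-\sqrt e-x$ with probability at most $\exp(-x^2/2)$ \citep[Theorem~II.13]{DS}. Apply this with $e=\dim\mathcal T_\Lambda\le2\Lambda$. If $e\le n'/100$, the inequality $\|f\|_{\widehat C}^2\ge\|f\|_C^2/2$ holds on $\mathcal T_\Lambda$ except with probability exponentially small in $n'$. If $e>n'/100$, then $\Lambda/n'\gtrsim1$. In either case, the condition in the definition of $G_\Lambda$ fails with probability $O(\Lambda/n')$, and then the squared error is $\|v\|_{-a}^2$.

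When the condition holds, $f=G_\Lambda u-P_\Lambda v$ satisfies $\|f\|_{-a}^2\le2c_0\langle f,\widehat Cf\rangle\le2c_0\|f\|_{-a}\|P_\Lambda\widehat Cf\|_a$. Moreover,
$$
P_\Lambda\widehat Cf=P_\Lambda(u-Cv)+P_\Lambda C(v-P_\Lambda v)+P_\Lambda(C-\widehat C)P_\Lambda v.
$$
By \ref{c4} and duality, $\|Cw\|_a\le c_0\|w\|_{-a}$. Together with $\|v-P_\Lambda v\|_{-a}\le\Lambda^{-r}\|v\|_s$, this bounds the second term and the truncation error. The third term has at most $2\Lambda$ coordinates in a $\langle\cdot,\cdot\rangle_a$-orthonormal basis. Each is centered and has variance $O(\|v\|_{-a}^2/n')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Note that $\|(I-P_M)(g^S-g^{(0)})\|_a\lesssim h(M+1)^{-r}$. Apply Lemma~\ref{l1}, and then Lemma~\ref{l2}(a,b) to Step 4. If $b_*>n_0$, apply Lemma~\ref{l2}(a,b) to Step 3 as well. In either case,
$$
\E\|\hat g-g^{(0)}\|_a^2\lesssim L^{-2r}+\sum_{I_m\text{ covered}}\frac{L^{2a-1}}{N_m}+\frac{\dim V}B+h^2(M+1)^{-2r}+\frac M{n_0}.
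$$
The second and third terms together are $\lesssim\sum_m1/\max(B,L^{1-2a}N_m)$. Sparse sources have $\nu_{k,m}\le2$ and dense sources have $\nu_{k,m}\le2J_k/L$. Hence $n_0+b_m\le5\max(B,L^{1-2a}N_m)$, and these terms are $O(S(L))$. For the stated $M$, the last two terms are at most $2D$. This proves
\begin{equation}\label{eq:upper}
\E\|\hat g-g^{(0)}\|_a^2\lesssim L^{-2r}+S(L)+D,
\end{equation}
and so $\mathcal R_C\lesssim\Phi+D$.

If $C$ is unknown, write
$$
\hat\beta_\ell-\beta^{(0)}_\ell=(\hat g_\ell-g_\ell^{(0)})/\hat\kappa_\ell+\beta_\ell^{(0)}(\kappa_\ell/\hat\kappa_\ell-1).
$$
The ratio $\hat\kappa_\ell/\kappa_\ell$ is independent of $\hat g$. It is a chi-squared variable divided by its degrees of freedom $e\ge\lfloor n_0/2\rfloor\ge5$. Thus $\E(\kappa_\ell/\hat\kappa_\ell-1)^2=(2e+8)/\{(e-2)(e-4)\}\lesssim1/n_0$. Summing over $\ell$ with weights $\kappa_\ell$ gives $\mathcal R\lesssim\Phi+D+1/n_0$.

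For the lower bound, let $L_*$ be the smallest integer with $S(L_*)\ge L_*^{-2r}$. It exists because $S(L)\to\infty$, and $L_*\ge2$ because $S(1)<1$. By Lemma~\ref{l3},
$$
\Phi\le2(L_*-1)^{-2r}\lesssim L_*^{-2r}\lesssim\mathcal R_C.
$$
The second bound of Lemma~\ref{l3} with $L=M+1$ gives $\mathcal R_C\gtrsim D$.

Since $\Phi$ does not depend on $h$, taking $h=0$ shows that
\begin{equation}\label{eq:philower}
\Phi\gtrsim\min\{L^{-2r},S(L)\}\quad\text{for every }L.
\end{equation}
For $L=2J$ the cell $I_1$ is empty, so $\Phi\gtrsim\min(J^{-2r},1/n_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Put $L_T=n_0^{1/(2r+1)}$ and $L_A=\min\{N^{1/(2r+1)},(NJ)^{1/(2r+2a+1)}\}$, so that $T=L_T^{-2r}$ and $A\asymp L_A^{-2r}$.

\emph{Lower bounds.} We apply \eqref{eq:philower} three times. First, $\sum_m\nu_{k,m}\le J$, so the average of the $b_m$ is at most $N\min(1,JL^{-2a})$. Jensen's inequality gives $S(L)\ge L/\{n_0+N\min(1,JL^{-2a})\}$. At $L=\lceil\max(L_T,L_A)\rceil$ this is at least $L^{-2r}/2$. Hence $\Phi\gtrsim\min(T,A)$.

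Second, suppose that all $J_k\in(J-\Delta,J]$, and take $L=\lceil\max\{16J,L_T,(n_0\Delta J)^{1/(2r+2)}\}\rceil$. Each empty cell contributes $1/n_0$ to $S(L)$, so Lemma~\ref{l4}(a) gives $S(L)\gtrsim L^{-2r}$. Therefore
\begin{equation}\label{eq:window}
\Phi\gtrsim\min\{J^{-2r},T,(n_0\Delta J)^{-r/(r+1)}\}.
\end{equation}
Use $\Delta=1$, $\Delta=K$ and $\Delta=J$ for (i), (ii) and (iv), respectively. When $\Delta=1$ the last term may be dropped, because it is a weighted geometric mean of the other two.

Third, at $L=\lceil\max(2KJ,L_T)\rceil$ at least half of the cells are empty. Hence $\Phi\gtrsim\min\{(KJ)^{-2r},T\}$. The stated lower bounds follow by adding these three, since $\min(y,x+x')\le\min(y,x)+\min(y,x')$.

\emph{Upper bounds.} Now all $J_k\in(J/2,J]$. Since $S(L)\le L/n_0$, we have $\Phi\lesssim T$. If $L\le J/2$, then $\nu_{k,m}\ge\lfloor J_k/L\rfloor\ge J/(4L)$, and so $S(L)\lesssim L/N+L^{2a+1}/(NJ)$. Taking $L=\lfloor\min(J/2,L_A)\rfloor$ gives
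\begin{equation}\label{eq:basic}
\Phi\lesssim\min(T,A+J^{-2r}),
\end{equation}
which completes (i).

In the other cases, let $x$ be the argument of $\Psi$ in the claimed upper bound. By \eqref{eq:basic}, it suffices to prove $\Phi\lesssim A+x$. For (ii), (iii) and (iv), respectively, let $L_x$ be
$$
(n_0KJ)^{\frac1{2r+2}},\qquad(n_0KJ)^{\frac1{2r+2+\eta}},\qquad\min\Big\{(n_0J^2)^{\frac1{2r+2}},\frac{KJ}{192\log J}\Big\}.
$$
Then $L_x^{-2r}\asymp x$. If $\min(L_A,L_x)<J$, then $J^{-2r}\lesssim A+x$, and \eqref{eq:basic} suffices. In (iv), if $L_x>J^2$, then $n_0>J^{4r+2}$, so $T\le x$ and \eqref{eq:basic} suffices again.

Otherwise take $L=\lfloor\min(L_A,L_x)\rfloor\ge J$. A cell that is not poor has $b_m\ge NJL^{-2a}/16$. Therefore
$$
S(L)\le\frac{16L^{2a+1}}{NJ}+\frac{\#\{\text{poor cells}\}}{n_0}.
$$
The first term is $O(L^{-2r})$ because $L\le L_A$. The second is $O(L^{-2r})$ because $L\le L_x$: use Lemma~\ref{l4}(b) with $\Delta=K$ for (ii), Lemma~\ref{l4}(c) for (iii), and Lemma~\ref{l4}(d) for (iv). Thus $\Phi\lesssim L^{-2r}\lesssim A+x$.
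\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Since \ref{c1} implies \ref{c4}, the lower bound follows from Lemma~\ref{l3} as in Proposition~\ref{p1}.

Lemma~\ref{l2}(a,b), with $\tilde f=0$ and $U=\mathcal T_{L_0}$, gives $\E\|P_{L_0}\hat g^{(0)}-g^{(0)}\|_a^2\lesssim T$. By Lemma~\ref{l5}, $v=\beta^{(0)}-\check\beta$ satisfies $\E\|v\|_{-a}^2\lesssim T$. As $\check\beta\in\mathcal T_{L_0}$, we also have $\|\check\beta\|_s\le1+L_0^r\|v\|_{-a}$, and hence $\E\|\check\beta\|_s^2\lesssim1$.

If $L>\max(16J,J^2)$, Lemma~\ref{l4}(a) with $\Delta=J$ gives $\Phi\gtrsim L^{-2r}+L/n_0\gtrsim T$. The pilot then attains the rate. Assume from now on that $L\le\max(16J,J^2)$, and condition on $\check\beta$.

A direct calculation shows that \eqref{eq:corrected} has mean $C(\beta^S-\check\beta)(j/J_k)$. The modified target summary has mean $Cv$. The functional $R^{(k)}$ integrates against a signed measure whose Fourier coefficient at $\ell$ is $\check\beta_\ell-\sum_z(P_{\lceil J/4\rceil}\check\beta)_{\ell+zJ_k}$. Since $J_k>J/2$, this vanishes for $|\ell|<J/4$. Summing over the aliases and using $2a>1$, \eqref{eq:measure} gives $\var R^{(k)}(X)\lesssim J^{-2a}\|\check\beta\|^2$. The last term of \eqref{eq:corrected} therefore has variance $O(J^{-2a}\|\check\beta\|^2/n_0)$.

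Replace that term by its mean for the moment. Up to nonrandom shifts, the summaries are then those of Section~\ref{sec:method} with centered Gaussian responses of variance $O(1+\|\check\beta\|^2)$. They are unbiased for $C(\beta^S-\check\beta)$ and $Cv$. These functions have $\|\cdot\|_p$-norm $O(1+\|\check\beta\|_s)$ and differ by $O(h)$ in that norm. The proof of \eqref{eq:upper} uses nothing else. Restoring the last term by Lemma~\ref{l2}(c) and averaging over $\check\beta$, we obtain
$$
\E\|\hat u-Cv\|_a^2\lesssim\Phi+D+(L/J)^{2a}/n_0.
$$
Part 4 of the target is independent of $(\hat u,v)$, so Lemma~\ref{l5} gives
$$
\E\|\hat\beta_G-\beta^{(0)}\|_C^2\lesssim\Phi+D+(L/J)^{2a}/n_0+L_1^{-2r}+L_1T/n_0.
$$
The last two terms are $O(1/n_0)$ because $r\ge1$, and $1/n_0\lesssim\Phi$ because $n_0\ge J^{2r}$. If $L\le16J$, the third term is also $O(1/n_0)$. If $16J<L\le J^2$, then $a\le1$ and Lemma~\ref{l4}(a) with $\Delta=J$ give
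$$
(L/J)^{2a}/n_0\le L^2/(J^2n_0)\lesssim S(L)\le\Phi.\qedhere
$$
\end{proof}

\end{document}
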